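# When does substitutability destabilize a Bertrand game with differentiated products? A sharp bound on cost dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the linear stability of a Bertrand game with CES demand, constant marginal costs, and gradient price adjustment. Li and Li compared two substitutability degrees in the duopoly and concluded that substitutability tends to destabilize the equilibrium. We determine how far this conclusion extends. Suppose that the firms have a common adjustment speed, and let $r$ be the ratio of the highest to the lowest marginal cost. If $r\le e^{1/3}$, the critical speed decreases strictly with the substitutability degree, whatever the number of firms. If $r>e^{1/3}$, greater substitutability multiplies the critical speed by less than $r^3/(3e\ln r)$. Markets with many firms show that both the threshold $e^{1/3}$ and this factor are optimal. For two firms, the threshold lies between 10 and 16. If the speeds may differ, the stability regions shrink monotonically with substitutability if and only if all costs are identical. Furthermore, with freely chosen costs, speeds, and number of firms, stability and instability can be prescribed on any two disjoint compact sets of substitutability degrees.

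## 1 Introduction

The comparison of Cournot's quantity competition with Bertrand's price competition is a classical theme of oligopoly theory. Singh and Vives [11] carried it out for the equilibria of a differentiated duopoly. Later work asked how product differentiation affects the stability of these equilibria when firms are boundedly rational. For Cournot duopolies, Fanti and Gori [6] and Agliari et al. [1] found that differentiation may destabilize the market. Caravaggio and Sodini [5] showed that both high and low differentiation may do so if the players follow different rules. Andaluz and Jarne [3] found that vertical differentiation has opposite effects on stability under quantity and price competition. Differentiated markets with many firms were studied by Matsumoto and Szidarovszky [9] and by Anufriev et al. [4].

Ahmed et al. [2] introduced a Bertrand duopoly with CES utility and gradient adjustment and explored it numerically. The work closest to ours is that of Li and Li [8], who analyzed this game by symbolic computation for the substitutability degrees $\alpha=1/3$ and $\alpha=1/2$. For identical costs, they proved that the stability region at $\alpha=1/2$ lies inside that at $\alpha=1/3$. For different costs and a common speed, they found a counterexample to this inclusion, with a cost ratio of about 125. On the evidence of plots and simulations, they nevertheless concluded that substitutability is broadly destabilizing, in contrast with the Cournot case. They did not determine the range in which this conclusion is valid.

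In this paper, we address that question for all $\alpha\in(0,1)$ and any number of firms. Let $k^*(\alpha)$ be the common speed at which stability is lost, let $\beta=\alpha/(1-\alpha)$, and let $r$ be the ratio of the extreme costs. Our main result is that, for $\alpha<\alpha'$,
$$\frac{k^*(\alpha')}{k^*(\alpha)}<\omega\, r^{3(1-\omega)},\qquad \omega=\frac{\beta}{\beta'}.$$
Over markets of arbitrary size, this bound is optimal for every $r>1$ and every $\omega\in(0,1)$. Hence substitutability is destabilizing in all common-speed markets with cost ratio $r$ exactly when $r\le e^{1/3}\approx1.396$. We also show that the conclusion tolerates no cost difference at all if it is required to hold for all profiles of speeds.

Two standard tools are used. We describe the equilibrium through market shares, as in the aggregative approach of Nocke and Schutz [10], where existence and uniqueness are established in greater generality. We also use the secular equation of a rank-one modification of a diagonal matrix (see Golub [7]).

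The paper proceeds as follows. Section 2 presents the model, and Section 3 gives its comparative statics. Common and arbitrary speeds are treated in Sections 4 and 5, respectively. Section 6 makes a comparison with the Cournot game, and Section 7 concludes.

## 2 Model

There are $n\ge2$ firms with marginal costs $0<c_1\le\dots\le c_n$, and $r=c_n/c_1$. Consumers maximize $\sum_i q_i^\alpha$ subject to $\sum_i p_iq_i=1$, where $0<\alpha<1$. We write
$$\gamma=1-\alpha,\qquad \beta=\alpha/\gamma,\qquad \sigma=1/\gamma=1+\beta .$$
The revenue share and the profit of firm $i$ are
$$s_i=\frac{p_i^{-\beta}}{\sum_jp_j^{-\beta}},\qquad \Pi_i=\Big(1-\frac{c_i}{p_i}\Big)s_i .$$
With adjustment speeds $k_i>0$, prices follow the map
$$p_i(t+1)=p_i(t)+k_i\frac{\partial\Pi_i}{\partial p_i}(p(t)),\qquad 
\frac{\partial\Pi_i}{\partial p_i}=\frac{s_i}{p_i^2}\big[c_i-\beta(p_i-c_i)(1-s_i)\big].\tag{1}$$
For $n=2$, this is the game of [2, 8]. Throughout, we put
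$$z_i=\frac{s_i}{1-s_i},\qquad u_i=\frac{\alpha s_i}{1-\alpha s_i},\qquad w_i=\alpha s_iz_i,\qquad h_i=\frac{\sigma c_is_i}{p_i^3}.$$

**Proposition 1.** *Map (1) has a unique positive equilibrium, which is smooth in $\alpha$. It is characterized by $\sum_i s_i=1$ and*
$$p_i=\frac{c_i(1+\gamma z_i)}{\alpha},\qquad 
\ln\frac{c_j}{c_i}=\frac1\beta\ln\frac{s_i}{s_j}+\ln\frac{1+\gamma z_i}{1+\gamma z_j}.\tag{2}$$
*Moreover, $s_1\ge\dots\ge s_n$, with $s_i=s_j$ exactly when $c_i=c_j$, and $p_1\le\dots\le p_n\le rp_1$.*

*Proof.* The first equation in (2) says that the bracket in (1) vanishes. The second says that $s_ip_i^\beta$ is independent of $i$. Equivalently, $\varphi(s_i)+\beta\ln c_i$ has a common value, where $\varphi(s)=\ln s+\beta\ln(1+\gamma s/(1-s))$. Since $\varphi'>0$ and $\varphi$ maps $(0,1)$ onto $\mathbb R$, exactly one common value gives $\sum_i s_i=1$. Smoothness follows from the implicit function theorem, and the orderings follow from (2). ∎

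From now on, all quantities are evaluated at the equilibrium. By (2), the Lerner index of firm $i$ is
$$\ell_i=1-\frac{c_i}{p_i}=\frac{\gamma}{1-\alpha s_i}=\gamma(1+u_i).$$
We call the equilibrium *stable* if the spectral radius of the Jacobian matrix is less than 1, and *unstable* if it is greater than 1.

**Proposition 2.** *The Jacobian matrix is similar to $I-A$, where*
$$A=\operatorname{diag}\big(k_ih_i(1+w_i)\big)-\xi\xi^{T},\qquad \xi_i=\sqrt{k_ih_iw_i}.$$
*The matrix $A$ is positive definite, and its largest eigenvalue $\lambda$ satisfies*
$$\max_i k_ih_i\le\lambda\le\max_i k_ih_i(1+\alpha s_i).\tag{3}$$
*Thus the equilibrium is stable if and only if $\lambda<2$, and unstable if and only if $\lambda>2$.*

*Proof.* We have $p_j\,\partial s_i/\partial p_j=\beta s_i(s_j-\delta_{ij})$. Differentiating the vanishing bracket in (1) gives
$$\frac{\partial^2\Pi_i}{\partial p_i^2}=-h_i,\qquad 
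\frac{\partial^2\Pi_i}{\partial p_i\partial p_j}=\alpha h_iz_is_j\frac{p_i}{p_j}\quad(j\ne i).$$
After conjugation by $\operatorname{diag}(p_i)$, the Jacobian is $I-M$ with $M_{ii}=k_ih_i$ and $M_{ij}=-\alpha k_ih_iz_is_j$. Conjugation by $\operatorname{diag}(\sqrt{k_ih_iz_i/s_i})$ turns $M$ into $A$. The Gershgorin discs of $M$ have centers $k_ih_i$ and radii $\alpha s_ik_ih_i$. This gives positivity and the upper bound. The lower bound holds because $A$ is symmetric with diagonal entries $k_ih_i$. ∎

**Remark 1.** The eigenvalues are always real. Therefore, the abrupt transition seen in the simulations of [8, Section 6] cannot be a Neimark–Sacker bifurcation of the equilibrium itself.

## 3 Influence of the Substitutability Degree on Prices and Shares

A dot denotes the operator $\beta\,d/d\beta$, with costs held fixed. Thus $\dot\alpha/\alpha=\gamma$ and $\dot\sigma/\sigma=\alpha$. Define the elasticities $\varepsilon_i=\dot s_i/s_i$, $v_i=\dot p_i/p_i$, and $\eta_i=\dot h_i/h_i$. Since $p_i=c_i\big(1+\frac1{\beta(1-s_i)}\big)$, we have
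$$v_i=-\ell_i(1-z_i\varepsilon_i),\qquad \eta_i=\alpha+\varepsilon_i-3v_i,\qquad \frac{\dot w_i}{w_i}=\gamma+(2+z_i)\varepsilon_i.\tag{4}$$

The quantity $\ln s_i+\beta\ln p_i$ is independent of $i$. Differentiating it shows that $\varepsilon_i+\beta v_i-\ln s_i$ is also independent of $i$. Put
$$f_i=\ln s_i+\alpha u_i,\qquad \frac1{\theta_i}=1+\beta\ell_iz_i=1+\frac{u_i}{1-s_i}.$$
Using (4) and $\sum_i s_i\varepsilon_i=0$, we obtain
$$\varepsilon_i=\theta_iF_i,\qquad F_i=f_i-\frac{\sum_js_j\theta_jf_j}{\sum_js_j\theta_j}.\tag{5}$$
Here $F_1\ge\dots\ge F_n$ and $0<\theta_1\le\dots\le\theta_n<1$. In particular,
$$\varepsilon_1\ge0\ge\varepsilon_n,\qquad v_n\le-\ell_n\le-\gamma.\tag{6}$$

The next lemma shows that no price elasticity can exceed that of the most efficient firm by much.

**Lemma 1.** *We have*
$$z_1\varepsilon_1\ge\frac{s_1(f_1-f_2)}{1+u_1+u_2},\tag{7}$$
*with equality if $n=2$. Moreover, $v_i\le v_1+\frac54\gamma$ for every $i$.*

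*Proof.* We first claim that $z_1\varepsilon_1\ge-\theta_2F_2$. This is clear if $F_2\ge0$. Otherwise,
$$s_1\varepsilon_1=-\sum_{j\ge2}s_j\theta_jF_j\ge-(1-s_1)\theta_2F_2 .$$
The claim and $1-s_2\ge s_1$ give
$$f_1-f_2=F_1-F_2\le z_1\varepsilon_1\Big(\frac1{z_1\theta_1}+\frac1{\theta_2}\Big)\le z_1\varepsilon_1\Big(\frac{1-s_1+u_1}{s_1}+1+\frac{u_2}{s_1}\Big).$$
This is (7). For $n=2$, both inequalities are equalities.

Suppose that $F_i\ge0$. We have $\beta v_i=-\beta\ell_i+(1-\theta_i)F_i$ and $F_1-F_i\ge\beta(\ell_1-\ell_i)$. Hence
$$\beta(v_i-v_1)\le\beta(\ell_1-\ell_i)-(1-\theta_1)(F_1-F_i)\le\beta\theta_1(\ell_1-\ell_i).$$
It follows that $v_i-v_1\le\gamma\theta_1u_1\le\gamma$.

Suppose that $F_i<0$. Then $v_i\le-\gamma$, so it suffices to prove $v_1\ge-\frac94\gamma$. Insert $f_1-f_2\ge\alpha(u_1-u_2)$ in (7) and use $u_1(1-\alpha s_1)=\alpha s_1$. This yields
$$-\frac{v_1}{\gamma}\le\frac{(1+\alpha s_1)(1+u_1)(1+u_2)}{1+u_1+u_2}=\frac{1+\alpha s_1}{1-\alpha^2s_1s_2}\le\frac{1+s_1}{1-s_1+s_1^2}<\frac94 .$$
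The last inequality is $9s_1^2-13s_1+5>0$, and this quadratic has negative discriminant. ∎

For the two most efficient firms, we write
$$x=\frac{s_1}{s_2}\ge1,\qquad y=\frac{x}{1+x}.$$
Since $s_1+s_2\le1$, we have $s_1\le y$, $s_2\le1-y$, and $s_1-s_2\le 2y-1$.

**Lemma 2.** *We have $h_1\ge\dots\ge h_n$ and $h_1/h_2\ge4y^2$.*

*Proof.* By (2),
$$h_i=\frac{\beta s_i(1-s_i)}{(1-\alpha s_i)p_i^2}.$$
For $i<j$, we have $s_i(1-s_i)-s_j(1-s_j)=(s_i-s_j)(1-s_i-s_j)\ge0$. The ordering now follows from Proposition 1.

Next,
$$z_1-z_2=\frac{s_1-s_2}{(1-s_1)(1-s_2)}\le\frac{2y-1}{y(1-y)}=x-\frac1x .$$
Using $x^{2/\beta}\ge1+(2/\beta)\ln x$, $\ln x\ge2(x-1)/(x+1)$, and $\gamma\le1/\beta$, we get
$$\frac{h_1}{h_2}=x^{1+2/\beta}\,\frac{1+\gamma z_2}{1+\gamma z_1}\ge x\,\frac{\beta+4(x-1)/(x+1)}{\beta+x-1/x}\ge\frac{4x^2}{(x+1)^2}.$$
The last step holds because $4(x-1)/(x+1)$ equals $x-1/x$ times $4x/(x+1)^2$, and this factor is at most 1. ∎

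## 4 Identical Adjustment Speeds

Let $k_1=\dots=k_n=k$, as in the general cases reported in [8]. In this section, $\lambda$ denotes the largest eigenvalue of $A$ at $k=1$. The equilibrium is stable exactly when $k$ is below the *critical speed*
$$k^*(\alpha)=2/\lambda .$$
Our aim is the differential inequality
$$\dot\lambda/\lambda>\alpha-3v_1-\tfrac{15}8\gamma.\tag{8}$$
Put $a_i=h_i(1+w_i)$. By Lemma 2, $a_1\ge\dots\ge a_n$.

### 4.1 The special case of $c_1=c_2$

Here $(1,-1,0,\dots,0)^T$ is an eigenvector of $A$ with eigenvalue $a_1$. Since $A\preceq\operatorname{diag}(a_i)$, we have $\lambda=h_1(1+w_1)$. By (4) and (6), $\dot w_1>0$ and $\dot\lambda/\lambda>\eta_1\ge\alpha-3v_1$. Thus (8) holds.

### 4.2 The general case

Suppose that $c_1<c_2$, so that $a_1>a_2$. We have
$$\det(A-\mu I)=\prod_i(a_i-\mu)\cdot\Big(1-\sum_i\frac{h_iw_i}{a_i-\mu}\Big).$$
This polynomial has no zero in $[a_1,\infty)$. On $(a_2,a_1)$, the sum has positive derivative and runs from $-\infty$ to $+\infty$. Hence $\lambda$ is the unique zero in this interval, and it is smooth in $\alpha$.

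Set $b_i=\lambda/h_i-1$ and $R_i=b_i/w_i$. Then $R_1<1<R_j$ for $j\ge2$, and the equation for $\lambda$ becomes
$$\frac{R_1}{1-R_1}=\sum_{j\ge2}\frac1{R_j-1}.\tag{9}$$
Consequently, $1/R_2\le R_1<1$ and $0<b_1\le\dots\le b_n$. Define the positive numbers
$$G_i=\frac{R_i}{(1-R_i)^2},\qquad B_i=G_i\Big(1+\frac1{b_i}\Big),\qquad C_i=G_i\Big(3+z_i+\frac1{b_i}\Big).$$
Differentiating (9) gives $\sum_iG_i\dot R_i/R_i=0$, where
$$\frac{\dot R_i}{R_i}=\Big(1+\frac1{b_i}\Big)\Big(\frac{\dot\lambda}\lambda-\eta_i\Big)-\frac{\dot w_i}{w_i}.$$
By (4), it follows that
$$\begin{aligned}\frac{\dot\lambda}{\lambda}\sum_iB_i&=\sum_iB_i\eta_i+\sum_iG_i\big(\gamma+(2+z_i)\varepsilon_i\big)\\
&=\sum_iB_i(\alpha-3v_i)+\gamma\sum_iG_i+\sum_iC_i\varepsilon_i .\end{aligned}\tag{10}$$
The last sum measures the effect of reallocating market shares. Its terms have both signs, but its total can be controlled.

**Lemma 3.** *We have $C_1/s_1\ge\dots\ge C_n/s_n$. Consequently, $\sum_iC_i\varepsilon_i\ge0$.*

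*Proof.* For $j\ge2$,
$$\frac{C_j}{s_j}=\frac{R_j}{R_j-1}\cdot\frac{3+z_j+1/b_j}{b_j/(\alpha z_j)-s_j}.$$
As $j$ increases, $b_j$ and $R_j$ do not decrease, while $s_j$ and $z_j$ do not increase. So this expression does not increase.

It remains to compare firms 1 and 2. Put $\rho=w_1w_2$, $b=b_2$, and $a=\rho/b$. With $z_1$ and $w_1$ fixed,
$$C_1=\frac{R_1(3+z_1)+1/w_1}{(1-R_1)^2}$$
is increasing in $R_1\in(0,1)$. Replacing $R_1$ by its lower bound $1/R_2$ gives
$$C_1\ge G_2(3+z_1+b/\rho),\qquad\text{whereas}\qquad C_2=G_2(3+z_2+a/\rho).$$
Since $z_1-xz_2=(x-1)z_1z_2$, the desired inequality $C_1\ge xC_2$ follows from
$$b-xa\ge\rho\,(x-1)(3-z_1z_2).\tag{11}$$

We have $\rho=\alpha^2s_1s_2z_1z_2$, $z_1z_2\le1$, and $s_1s_2\le y(1-y)$. Also, $\zeta(3-\zeta)\le2$ for $\zeta\in[0,1]$. Therefore the right side of (11) is at most
$$2y(1-y)(x-1)=2y(2y-1).$$

For the left side, note that $b_1=w_1R_1\ge w_1/R_2=a$. By Lemma 2,
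$$1+b=\frac{h_1}{h_2}(1+b_1)\ge4y^2(1+a).$$
In particular, $xa=x\rho/b\le y^2/(4y^2-1)$, where $y>1/2$. Using $x-4y^2=x(2y-1)^2$, we obtain
$$b-xa\ge4y^2-1-(2y-1)^2xa\ge(2y-1)\Big(2y+1-\frac{y^2}{2y+1}\Big)\ge2y(2y-1).$$
This proves (11).

Finally, by (5) there is an index $m$ such that $\varepsilon_i\ge0$ for $i\le m$ and $\varepsilon_i\le0$ for $i>m$. Since $\sum_is_i\varepsilon_i=0$,
$$\sum_iC_i\varepsilon_i=\sum_i\Big(\frac{C_i}{s_i}-\frac{C_m}{s_m}\Big)s_i\varepsilon_i\ge0.\qquad∎$$

Lemma 3 and (10) give
$$\frac{\dot\lambda}{\lambda}>\alpha-3\,\frac{\sum_iB_iv_i}{\sum_iB_i}.\tag{12}$$
Firm 1 carries at least half of the weight in this average. Indeed, put $g_j=1/(R_j-1)$ for $j\ge2$ and $g=\sum_{j\ge2}g_j$. By (9),
$$G_1=g(1+g)\ge\sum_{j\ge2}g_j(1+g_j)=\sum_{j\ge2}G_j .$$
Since $b_1\le b_j$, we get $B_1\ge\sum_{j\ge2}B_j$. By Lemma 1, the average in (12) is at most $v_1+\frac58\gamma$. This establishes (8) in all cases, and we can now prove the main result.

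**Theorem 1.** *Consider any $n\ge2$ firms with a common adjustment speed and cost ratio $r$. Then $\beta\,k^*(\alpha)\,(p_n/p_1)^3$ is strictly decreasing in $\alpha$. For $\alpha<\alpha'$ and $\omega=\beta/\beta'$,*
$$\frac{k^*(\alpha')}{k^*(\alpha)}<\omega\,r^{3(1-\omega)}\le\Gamma(r):=\begin{cases}1,& r\le e^{1/3},\\[4pt] \dfrac{r^3}{3e\ln r},& r>e^{1/3}.\end{cases}\tag{13}$$
*In particular, $k^*$ is strictly decreasing on $(0,1)$ if $r\le e^{1/3}$.*

*Proof.* By (6) and (8),
$$1+3v_n-3v_1\le\alpha-2\gamma-3v_1<\dot\lambda/\lambda,$$
which proves the first assertion.

Let $P=p_n/p_1$, and let primes denote values at $\alpha'$. By (6), $P^\beta=s_1/s_n$ is nondecreasing in $\alpha$, so $P'\ge P^\omega$. Since $P\le r$,
$$\frac{k^*(\alpha')}{k^*(\alpha)}<\omega\Big(\frac P{P'}\Big)^3\le\omega P^{3(1-\omega)}\le\omega r^{3(1-\omega)}.$$
On $(0,1]$, the last expression is largest at $\omega=1$ if $3\ln r\le1$, and at $\omega=1/(3\ln r)$ otherwise. ∎

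### 4.3 Optimality of the bound

**Theorem 2.** *Fix $r>1$ and $\omega\in(0,1)$. Over all common-speed markets with cost ratio $r$ and any number of firms, and all $\alpha<\alpha'$ with $\beta/\beta'=\omega$,*
$$\sup\frac{k^*(\alpha')}{k^*(\alpha)}=\omega\,r^{3(1-\omega)}.$$
*Hence $\Gamma(r)$ is optimal. For every $r>e^{1/3}$, some such market is unstable at one substitutability degree and stable at a higher one.*

*Proof.* Take one firm with cost 1 and $N$ firms with cost $r$. Fix $d\in(0,\ln r)$, put $\beta=(\ln N)/d$, and let $N\to\infty$. Equation (2) reads
$$\ln r=\frac{\ln(Nz_1)}\beta+\ln\frac{1+\gamma z_1}{1+\gamma z_2},\qquad z_2=\frac1{N(1+z_1)-1}.$$
The right side of the first equation is increasing in $z_1$. At $z_1=\zeta/\gamma$, with $\zeta>0$ fixed, it tends to $d+\ln(1+\zeta)$. Therefore, at the equilibrium,
$$\gamma z_1\to re^{-d}-1>0,\qquad s_1\to1,\qquad p_1\to re^{-d}.$$
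It follows that $h_1\sim\beta e^{3d}/r^3\to\infty$, while $\sum_{j\ge2}h_j\le\sigma(1-s_1)=O(1)$. Since $h_1\le\lambda\le\operatorname{Tr}A=\sum_ih_i$,
$$\lambda\sim\frac{\ln N}{r^3}\cdot\frac{e^{3d}}{d}.$$
Apply this to $d$ and to $\omega d$ in the same market. The ratio of the critical speeds tends to $\omega e^{3d(1-\omega)}$. Letting $d\uparrow\ln r$ and using Theorem 1 gives the supremum.

If $r>e^{1/3}$, the supremum exceeds 1 at $\omega=1/(3\ln r)$. So some market has $k^*(\alpha)<k^*(\alpha')$, and any speed between these values proves the last assertion. ∎

Economically, the efficient firm in this example is restrained by the variety that its many rivals offer. Variety matters less as the goods become closer substitutes, so the firm raises its price. The curvature $h_1$ of its profit is asymptotic to $\beta/p_1^3$, and the exponent 3 accounts for the constant $e^{1/3}$.

### 4.4 The special case of $n=2$

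The markets used in Theorem 2 are large. The duopoly of [8] tolerates much greater cost differences.

**Proposition 3.** *Let $n=2$ and $k_1=k_2$. If $r\le10$, then $k^*$ is strictly decreasing on $(0,1)$. This fails for $r=\frac{493}{73}\,29^{1/4}<16$.*

*Proof.* By Theorem 1, we may assume $c_1<c_2$. Here $z_1=x$ and $z_2=1/x$. Equality in (7) gives $z_1\varepsilon_1\le s_1(\ln x+\alpha u_1)/(1+u_1)$, and so
$$v_1\le\gamma\big(s_1(\ln x-\alpha)-1\big).$$
Suppose that $\dot\lambda\le0$ at some $\alpha$. As $v_2<0$, inequality (12) forces $v_1>\alpha/3$. Hence $\ln x>1+\alpha+\beta/3$, and in particular $x>\beta$. Thus
$$\ln\frac{x^{1/\beta}}{1+\gamma/x}>\frac13+\frac{1+\alpha-\gamma}{\beta}=\frac13+2\gamma .$$
By (2),
$$r=\frac{x^{1/\beta}(1+\gamma x)}{1+\gamma/x}>e^{1/3}+\exp\Big(2+\frac1\sigma+\frac\sigma3-\ln\sigma\Big).$$
Since $\ln\sigma\le\ln4+\sigma/4-1$ and $1/\sigma+\sigma/12\ge1/\sqrt3$, the last exponent is at least $3+1/\sqrt3-\ln4>2.19$. Therefore $r>1.39+8.9>10$, which proves the first assertion.

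For the second, take $\alpha=4/5$ and $x=29$. By (2), these values correspond to the stated cost ratio. We have
$$\ell_1=\tfrac{15}{17},\qquad \ell_2=\tfrac{15}{73},\qquad u_1=\tfrac{58}{17},\qquad u_2=\tfrac2{73}.$$
Equality in (7) shows that $E=z_1\varepsilon_1=-\varepsilon_2$ lies in $(1.3228,1.3229)$. By (4),
$$\eta_1=\frac45+\frac E{29}-\frac{45}{17}(E-1)<0,\qquad 
\eta_2=\frac45-E+\frac{45}{73}\Big(1+\frac E{29}\Big)<0.13 .$$
For $n=2$, equation (9) gives $R_1R_2=1$, so $G_1=G_2$. Lemma 2 gives $b_2>1$. By (10), $\dot\lambda$ has the sign of
$$\Big(1+\frac1{b_1}\Big)\eta_1+\Big(1+\frac1{b_2}\Big)\eta_2+2\gamma+\varepsilon_1+\varepsilon_2<0.26+0.4+0.05-1.32<0.\qquad∎$$

## 5 Arbitrary Adjustment Speeds

For fixed costs, let $S(\alpha)$ be the set of speed profiles $(k_1,\dots,k_n)$ at which the equilibrium is stable. Li and Li [8] proved that $S(1/2)\subsetneq S(1/3)$ for two firms with identical costs. We extend this to all degrees and all $n$, and show that the extension requires identical costs.

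**Theorem 3.** *Let $n\ge2$. If $c_1=c_n$, then $S(\alpha')\subsetneq S(\alpha)$ whenever $\alpha<\alpha'$. If $c_1<c_n$, there is $\alpha_0<1$ such that, for any $\alpha_0<\alpha<\alpha'<1$, some speed profile is unstable at $\alpha$ and stable at $\alpha'$.*

*Proof.* Suppose that all costs equal $c$. Then
$$s_i=\frac1n,\qquad w_i=w=\frac{\alpha}{n(n-1)},\qquad h_i=h=\frac{\sigma\alpha^3(n-1)^3}{nc^2(n-\alpha)^3}.$$
With $K=\operatorname{diag}(k_i)$, we have $A=K^{1/2}HK^{1/2}$, where $H=h\big[(1+w)I-w\mathbf 1\mathbf 1^T\big]$. The eigenspaces of $H$ do not depend on $\alpha$. Its eigenvalues $h(1+w)$ and $h(1-\alpha/n)$ are both strictly increasing in $\alpha$. Hence $A(\alpha')-A(\alpha)$ is positive definite, and $\lambda$ is strictly increasing for every speed profile. Since $\lambda$ is homogeneous of degree one in the speeds, the inclusion is proper.

Now suppose that $r>1$, and let $\alpha\to1$ with the market fixed. From (2) and $z_1\le1/s_n$, we get $\ln r\le2/(\beta s_n)$. Thus
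$$s_n=O(\gamma),\qquad \ell_n=O(\gamma),\qquad \theta_n=1-O(\gamma).$$
Since $s_1\ge1/n$, the quantity $\Omega=s_1\ln(s_1/s_n)-3$ tends to $+\infty$.

The weight of firm 1 in the average in (5) is at least $s_1\theta_1/(s_1\theta_1+1-s_1)=s_1/(1+u_1)$. Also, $\alpha s_1u_1\ge u_1-1$, $u_n\le1$, and $1+u_1\le1/\gamma$. Once $\Omega>0$, these estimates give
$$-F_n\ge\frac{s_1(f_1-f_n)}{1+u_1}\ge1+\frac{\Omega}{1+u_1}\ge1+\gamma\Omega .$$
Consequently, for $\alpha$ close to 1,
$$\eta_n=\alpha+3\ell_n+(1-3\ell_nz_n)\theta_nF_n\le1+O(\gamma)-\big(1-O(\gamma)\big)(1+\gamma\Omega)<0 .$$
So $h_n$ is strictly decreasing on some interval $(\alpha_0,1)$.

For $\alpha<\alpha'$ in this interval, choose $k_n$ with $k_nh_n(\alpha')<2<k_nh_n(\alpha)$. As the other speeds tend to zero, $\lambda$ tends to $k_nh_n$ at both degrees. Sufficiently small positive values of these speeds complete the proof. ∎

Every market is stable for $\alpha$ near 0 and unstable for $\alpha$ near 1. This follows from (3), since $h_i\le\sigma\alpha^3/c_i^2$, $h_1\ge\sigma c_1/(np_2^3)$, and $p_2\le2c_2/\alpha$. Between the two ends, any finite pattern of stability and instability can occur.

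**Theorem 4.** *Let $X$ and $Y$ be disjoint compact subsets of $(0,1)$. There exist a number of firms, costs, and speeds, all independent of $\alpha$, such that the equilibrium is stable for every $\alpha\in X$ and unstable for every $\alpha\in Y$.*

*Proof.* Regard $X$ and $Y$ as sets of values of $\beta$. Cover $Y$ by bounded open intervals $I_1,\dots,I_m$ whose closures lie in $(0,\infty)\setminus X$. The function
$$\Phi(\beta)=\ln(\sigma\alpha^3)=3\ln\beta-2\ln(1+\beta)$$
is strictly increasing and strictly concave. Let $d_j\beta+\kappa_j$ be the affine function that agrees with $\Phi$ at the endpoints of $I_j$. Then $d_j>0$, and $\Phi(\beta)-d_j\beta-\kappa_j$ is positive on $I_j$ and negative outside its closure.

Take $N$ firms with cost 1 and speed 1. For each interval $I_j$, add one firm, also indexed by $j$, with
$$c_j=e^{d_j},\qquad k_j=2Nc_j^2e^{-\kappa_j}.$$
Every share is at most $1/N$ by Proposition 1. As $N\to\infty$, equation (2) gives $p_i\to c_i/\alpha$ and $Ns_i\to c_i^{-\beta}$, uniformly on $X\cup Y$. Hence $k_ih_i\to0$ for the first $N$ firms, while for the added firms
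$$k_jh_j\to2\exp\big(\Phi(\beta)-d_j\beta-\kappa_j\big).$$
By (3), $\lambda$ converges uniformly to the maximum of these limits. This maximum is continuous, less than 2 on $X$, and greater than 2 on $Y$. By compactness, every sufficiently large $N$ works. ∎

## 6 Comparison with the Cournot Game

With the same consumers, quantity-setting firms earn $\Pi_i=s_i-c_iq_i$, where $s_i=q_i^\alpha/\sum_jq_j^\alpha$. Let them follow the rule $q_i(t+1)=q_i(t)+k\,\partial\Pi_i/\partial q_i$. The contrast drawn in [8] rests on the finding of [1] that substitutability may stabilize a Cournot duopoly with this demand. In a large market, one slightly less efficient firm is enough to make close substitutes destabilizing.

**Proposition 4.** *Let $n\ge3$, $c_1=\dots=c_{n-1}=1$, and $c_n=r>\frac{n-1}{n-2}$. The critical speed of the Cournot equilibrium is positive for every $\alpha\in(0,1)$ and tends to 0 as $\alpha\to1$.*

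*Proof.* The equilibrium equations are $c_iq_i=\alpha s_i(1-s_i)$. They require $c_is_i^{1/\beta}/(1-s_i)$ to be independent of $i$. As in Proposition 1, there is a unique positive solution, and $s_n<s_1=\dots=s_{n-1}<1/(n-1)$. Moreover,
$$\Big(\frac{s_n}{s_1}\Big)^{1/\beta}=\frac{1-s_n}{r(1-s_1)}<\frac{n-1}{r(n-2)}<1 .$$
Hence $\beta s_n\to0$ as $\alpha\to1$.

The Jacobian matrix is $I-kQ$, where
$$Q_{ij}=\frac{\alpha s_i}{q_iq_j}\Big[\big(\gamma(1-s_i)+\alpha s_i\big)\delta_{ij}+\alpha(1-2s_i)s_j\Big].$$
All shares are below $1/2$, so $Q$ is a positive diagonal matrix plus a rank-one matrix with positive entries. It is therefore diagonally similar to a symmetric positive definite matrix. The critical speed is $2/\lambda_{\max}(Q)$, and $\lambda_{\max}(Q)\ge Q_{nn}\ge1/(\beta s_n)\to\infty$. ∎

## 7 Concluding Remarks

In this paper, we determined how far the destabilizing effect of substitutability reported in [8] extends. With a common adjustment speed, it holds for every number of firms if costs differ by a factor of at most $e^{1/3}$, and no larger factor has this property. Beyond this threshold, the supremum of the factor by which the critical speed can rise is exactly $r^3/(3e\ln r)$. With arbitrary speeds, monotonicity for all speed profiles requires identical costs, and large markets can alternate between stability and instability any prescribed finite number of times.

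These results concern the linear stability of the additive gradient rule (1). The optimality in Theorem 2 is attained only in a limit of many firms and close substitutes. We have not determined the exact threshold for a fixed number of firms. For the duopoly, Proposition 3 places it between 10 and 16.
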